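# A sharp learning rate threshold for Xu's stochastic LMSER algorithm on high dimensional Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The deterministic discrete time (DDT) method gives the condition $\eta\sigma\le 1/4$ for Xu's one unit LMSER algorithm, where $\eta$ is the constant learning rate and $\sigma$ is the largest eigenvalue of the correlation matrix $C$. This paper analyzes the stochastic algorithm itself when $\eta\sigma$ is fixed. The inputs are independent and Gaussian, with a fixed relative eigengap, effective rank $r=\operatorname{tr}C/\sigma\to\infty$, and $\operatorname{tr}C^2/\sigma^2\le r^{1/2-\delta}$. The initial weight is one sample scaled to length $\sqrt2$. It is proven that the algorithm diverges after $r^{\alpha/2+o(1)}$ steps, with an explicit exponent $\alpha\ge1$, and that the critical value for learning is $\eta\sigma=1/12$. Below this value, the averaged weight recovers the principal eigenvector, with the asymptotic error of batch PCA over a range of sample sizes. Above it, divergence occurs while every linear combination of the weights is still almost orthogonal to that eigenvector. In contrast, when $\operatorname{tr}C^2/\sigma^2\to\infty$, Oja's unnormalized rule diverges exponentially for every fixed $\eta\sigma$.

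*Keywords:* Principal component analysis; Xu's learning algorithm; Oja's learning algorithm; Stochastic discrete time system; Constant learning rate

## 1. Introduction

Oja's rule [12] and Xu's least mean square error reconstruction (LMSER) rule [18] are two basic ways for a linear neuron to perform principal component analysis (PCA) on a stream of data. Xu's rule is stochastic gradient descent for an autoencoder with tied weights. Neither rule normalizes its weight vector, so both can diverge. A user needs to know which constant learning rates are safe.

Both rules are stochastic discrete time (SDT) systems. The DDT method [20] replaces each update by its conditional expectation and keeps the learning rate constant. It yields the condition $\eta\sigma<0.8899$ for Oja's rule [19]. For Xu's rule, Lv, Yi and Tan [11] obtained the condition $\eta\sigma\le0.25$ and an ultimate bound $\|w\|^2<2$, and they compared the two rules. These conditions do not involve the dimension, but they are statements about the averaged system only.

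Direct results on stochastic PCA rules are now available. They include finite sample bounds [2,7], iterate averaging [13] and high dimensional limits [15,17]. All of these work with $\eta\operatorname{tr}C$ bounded, which is also the stability scale of a linear neuron trained by least squares [16]. In high dimension such rates are far smaller than those allowed by the DDT method. To our knowledge, it has remained open whether Xu's stochastic algorithm can learn there at the rates that its DDT system permits.

This paper answers the question for the Gaussian inputs and the initial vector specified in Assumptions A and B below. Let $r=\operatorname{tr}C/\sigma\to\infty$ with $\eta\sigma$ fixed.

- The algorithm survives for $r^{\alpha/2+o(1)}$ steps. Here $\alpha$ is the root larger than one of $E|1-8\eta\sigma\zeta^2|^\alpha=1$, with $\zeta$ standard normal, and $\alpha=1$ if there is no such root.
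- If $\eta\sigma<1/12$, the average of the first $N$ weights has squared angular error $(1+o(1))r/N$ for $r\ll N\le r^{1+\nu}$ and some $\nu>0$. This is the error of batch PCA.
- If $\eta\sigma>1/12$, the algorithm diverges before any linear combination of its weights approaches the principal direction.

Thus a dimension free condition does hold for these inputs, but the mechanism differs from that of the DDT system. The squared norm settles just below the bound 2 of [11]. The factor $2-\|w\|^2$ in the update then reduces the effective learning rate by a factor of order $\sqrt r$. Oja's unnormalized rule has no such factor, and it diverges as soon as $\eta^2(\operatorname{tr}C^2-\sigma^2)$ exceeds an absolute constant.

Several ingredients have precedents. The equation for $\alpha$ is the tail equation of Kesten and Goldie for random affine recursions [4,8], applied to stochastic gradient descent in [6]. Averaging the iterates is the idea of Polyak and Juditsky [14]. Other forms of automatic rate adjustment and self-stabilization appear in [1,3]. The level 2 also governs null space trapping in the gradient flow of a tied autoencoder [5].

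Section 2 formulates the problem and rescales the algorithm. Section 3 studies the norm near its ultimate bound. Section 4 proves the main theorems. Section 5 examines the assumptions and compares the two rules, and Section 6 concludes.

## 2. Formulation and preliminaries

Let $x(-1),x(0),x(1),\ldots$ be independent $N(0,C)$ vectors in $R^n$. The eigenvalues of $C$ are $\sigma=\lambda_1\ge\lambda_2\ge\cdots\ge\lambda_n\ge0$, and $v_1$ is a unit eigenvector for $\sigma$. With output $y(k)=w^T(k)x(k)$, Xu's algorithm is

$$w(k+1)=w(k)+\eta\,y(k)\big[(2-\|w(k)\|^2)\,x(k)-y(k)\,w(k)\big].\tag{1}$$

This is system (2) of [11] with $C_k=x(k)x^T(k)$ and a constant learning rate. Put

$$r=\operatorname{tr}C/\sigma,\qquad r_2=\operatorname{tr}C^2/\sigma^2 .$$

Limits are taken along any sequence of matrices $C$ with $r\to\infty$, while $\eta\sigma>0$ stays fixed. The following assumptions are in force through Section 4.

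**Assumption A.** For a fixed $\delta\in(0,1/2)$, $\lambda_2\le(1-\delta)\sigma$ and $r_2\le r^{1/2-\delta}$.

**Assumption B.** $w(0)=\sqrt2\,x(-1)/\|x(-1)\|$.

Assumption A holds for $\lambda_i=i^{-a}$, and for $C=\operatorname{diag}(n^a,1,\ldots,1)$, whenever $1/3<a<1$. If $\eta\sigma\le1/4$, then $w(0)$ belongs to the invariant set of [11].

**Definition 1.** The *lifetime* of (1) is $T=\min\{k:\|w(k)\|^2>3\}$.

**Definition 2.** Let $\psi(p)=E|1-8\eta\sigma\zeta^2|^p$, where $\zeta\sim N(0,1)$. If $\psi(1)<1$, the *exponent* $\alpha$ is the unique root of $\psi(\alpha)=1$ in $(1,\infty)$. Otherwise $\alpha=1$.

The function $\psi$ is strictly convex, with $\psi(0)=1$ and $\psi(p)\to\infty$. Hence $\psi(p)>1$ for $p>\alpha$, and $\psi(p)<1$ for $1\le p<\alpha$. Since $\psi(2)=1-16\eta\sigma+192(\eta\sigma)^2$,

$$\alpha>2\ \text{ if }\ \eta\sigma<\tfrac1{12},\qquad \alpha<2\ \text{ if }\ \eta\sigma>\tfrac1{12}.\tag{2}$$

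Replacing $x$ by $x/\sqrt\sigma$ and $\eta$ by $\eta\sigma$ does not change (1). The lemmas and proofs therefore take $\sigma=1$.

Write $L=\ln r$. The letter $K$ denotes constants that do not depend on $C$ or on time, and $\tilde O$ hides a fixed power of $L$. An event holds *with high probability* (w.h.p.) if its probability tends to one. The symbols $O_P$ and $o_P$ denote bounds in probability. Conditioning at time $k$ is on $x(-1),\ldots,x(k-1)$. Inequalities are asserted for large $r$.

Let $\varepsilon$ be the positive root of $\eta r\varepsilon^2=4(1-\varepsilon)$, and let $\mu=\eta\varepsilon$. Then $\varepsilon\sim2/\sqrt{\eta r}$. Define

$$u_k=\frac{w(k)}{\sqrt\varepsilon},\qquad c_k=\frac{2-\|w(k)\|^2}{\varepsilon},\qquad D_k=c_k-1,\qquad q_k=u_k^TCu_k,$$

$$Y_k=u_k^Tx(k)=\sqrt{q_k}\,\zeta_k,\qquad t_k=4\eta Y_k^2,\qquad \chi_k=\|x(k)\|^2/r-1 .$$

We call $c_k$ the *gain*. In formulas for one step, the index $k$ is dropped and a prime denotes time $k+1$.

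**Lemma 1.** *System (1) satisfies*

$$u'=(1-\mu Y^2)u+\mu cYx,\tag{3}$$

$$c'=c+t(1-c)\big(1+(1-\varepsilon)c\big)-(1-\varepsilon)tc^2\chi-\frac{\varepsilon t^2}{16}(2-3\varepsilon c).\tag{4}$$

*If $B$ is symmetric and non-negative definite, and $u^TBu>0$, then*

$$\frac{u'^TBu'}{u^TBu}=(1+X^B)^2+R^B,\qquad X^B=\mu\Big(cY\frac{u^TBx}{u^TBu}-Y^2\Big),\tag{5}$$

*where $0\le R^B\le\mu^2c^2Y^2\,x^TBx/u^TBu$, and $R^B=0$ if $B$ has rank one.*

For $c=1$, (3) is Oja's rule with the small learning rate $\mu$. Equation (4) is close to the random quadratic map $c'=c+t(1-c^2)$, whose fixed points are $\pm1$.

**Definition 3.** A step is *regular* if $|\zeta|\le L$, $|\chi|\le r^{-2/3}$, $x^TCx\le L^2r_2$, and $(u^TBx)^2\le L^2u^TBu$ for $B=C$, $C^2$ and $v_1v_1^T$.

**Lemma 2.** *(a) A step is irregular with conditional probability at most $K\mathrm e^{-L^2/8}$. Also $(E|\chi|^p)^{1/p}=O(\varepsilon)$ for each fixed $p\ge1$.*

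*(b) On a regular step with $q\le3$ and $|c|\le L^6$,*

$$q'/q=1+\tilde O(\varepsilon),\qquad c'=c+t(1-c^2)+\tilde O(\varepsilon).$$

*If moreover $-2\le c\le L^3$, then $c'\le L^3$.*

*(c) If $Q$ is a quadratic form in two centered jointly Gaussian variables, then $P((1+Q)^2\le b)\le\sqrt b$ for $0<b\le1/4$. If $G$ is a Gaussian vector with any mean, and its covariance has trace at least $F>0$, then $P(\|G\|^2\le bF)\le\sqrt{\mathrm eb}$ for all $b>0$.*

Part (c) and (5) give, conditionally on the past,

$$P(q'\le bq)\le\sqrt b\qquad(0<b\le1/4).\tag{6}$$

In particular all $q_k$ are positive almost surely. Each $\zeta_k$ is standard normal and independent of the past.

**Lemma 3.** *Let $a,b\ge0$, and let $(Z_k)$ be a real sequence on an interval of integers starting at $i$. Suppose that $Z_{k+1}\le Z_k+a$, and that $Z_l\le Z_j+a-b(l-j)$ whenever $Z_j,\ldots,Z_{l-1}$ all exceed a level $A$. Then*

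$$Z_l\le\max\{A+2a,\ Z_i+a-b(l-i)\}.$$

Lemmas 1–3 are proven in the Appendix.

## 3. Ultimate bound and escape

This section treats the gain, given bounds on $q_k$. Fix a small $\beta\in(0,\delta/8]$, and set

$$\omega=r^{-\beta},\qquad \Lambda=\sqrt L,\qquad q_*=\min\{1/2,\ 1/(24\eta)\}.$$

Then $E(1-8\eta q_*\zeta^2)^2<1$. Define the stopping times

$$k_0=\min\{k:|D_k|\le\varepsilon\},\qquad \tau_1=\min\{k\ge k_0:|D_k|>\omega\},\qquad \tau=\min\{k:c_k\le-1-2\varepsilon\}.$$

We say that the gain *escapes* when it falls to $-1-2\varepsilon$ or below. Before time $\tau$ we have $\|w(k)\|^2\le2+2\varepsilon$, so $\tau\le T$.

**Lemma 4.** *Let $p\ge1$ and $\bar q\in(0,2]$ be fixed, with $E|1-8\eta\bar q\zeta^2|^p<1$. For every $N\ge1$,*

$$P\big(\tau_1\le N,\ \text{and } q_k\le\bar q\text{ for }k_0\le k<\tau_1\big)\le KN(\varepsilon/\omega)^p .$$

**Proof.** Let $\|\cdot\|_p$ denote the conditional $p$th moment norm. The function $q\mapsto\|1-8\eta q\zeta^2\|_p$ is convex, equals 1 at zero, and is less than 1 at $\bar q$. So it is at most $1-2\kappa q$ on $[0,\bar q]$ for some $\kappa>0$. By (4),

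$$D'=(1-8\eta q\zeta^2)D+tD\big(1-(1-\varepsilon)c\big)-(1-\varepsilon)tc^2\chi-\frac{\varepsilon t^2}{16}(2-3\varepsilon c).\tag{7}$$

If $|D|\le\omega$ and $q\le\bar q$, Lemma 2(a) and the Cauchy–Schwarz inequality give

$$\|D'\|_p\le(1-2\kappa q)|D|+Kq(\omega|D|+\varepsilon)\le(1-\kappa q)|D|+\kappa q\,(K\varepsilon/\kappa).$$

By convexity, $\|D'\|_p^p\le|D|^p+K\varepsilon^p$. Sum this inequality from $k_0$ until $\tau_1$, time $N$, or the first time with $q>\bar q$, whichever comes first. On $\{k_0\le N\}$, the stopped value of $|D|^p$ has expectation at most $(1+KN)\varepsilon^p$. Markov's inequality gives the claim. □

**Lemma 5.** *Suppose that $-1-2\varepsilon<c_k\le L^3$ and $q_*/4\le q_k\le2$. Let $\pi_k$ be the conditional probability of escape within the next $L^3$ steps. The following bounds hold uniformly over such states.*

*(a) There is $p_0\ge1$, depending only on $\eta$, such that $\pi_k\ge r^{-o(1)}\min\{1,|D_k|\}^{p_0}$ if $|D_k|\ge\Lambda\varepsilon$.*

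*(b) If $|q_k-1|\le1/L$, then $\pi_k\ge r^{-p/2-o(1)}$ for each fixed $p>\alpha$.*

**Proof.** We prescribe a path of $O(L^2)$ regular steps that ends in escape. By Lemma 2(b), along this path $c\le L^3$ and $q$ changes by a factor $1+o(1)$.

Call a regular step *moderate* if $t\in[3,4]$, and *large* if $t\in[40\Lambda,41\Lambda]$. A moderate step has conditional probability at least a constant $2^{-p_0}$. A large step has conditional probability at least $\mathrm e^{-K\Lambda}=r^{-o(1)}$.

(a) Put $d=c+1$. On a regular step with $|d|\le1$, (4) reads

$$d'=d+t(2-d)(d-\varepsilon c)+o(\varepsilon)\,t-\big(\tfrac18+o(1)\big)\varepsilon t^2 .\tag{8}$$

*Case 1: $c\ge3/2$.* A moderate step gives $c'\le-9/4+o(1)$, which is an escape.

*Case 2: $-1+1/\Lambda\le c\le1/2$.* Here $1-c^2\ge1/\Lambda$, so a large step leads to Case 1.

*Case 3: $\Lambda\varepsilon\le d<1/\Lambda$.* If $t\le\Lambda/5$, then (8) gives $(1+t)d\le d'\le(1+3t)d<1$. With probability $1-o(1)$, the next $\lfloor L^2\rfloor$ steps are regular and satisfy $12\eta\zeta_j^2\le\Lambda/5$, and $\prod_j(1+\eta q_*\zeta_j^2/2)\ge r$. The path then reaches Case 2.

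*Case 4: $-2\varepsilon<d<\Lambda\varepsilon$.* By (8), a large step gives $d'\le\Lambda\varepsilon+3t\Lambda\varepsilon-4t\Lambda\varepsilon<-2\varepsilon$, which is an escape.

*Case 5: $\Lambda\varepsilon\le|D|<1/2$.* By (4), a moderate step gives $|D'|\ge3|D|-O(\varepsilon)\ge2|D|$. After at most $\log_2(1/|D|)$ such steps the path has escaped or is in one of Cases 1–4. These steps have probability at least $|D|^{p_0}$.

This proves (a).

(b) Let $M_m=\prod_{i=1}^m|1-8\eta\zeta_i^2|$. There exist $m$ and $A>1$ with $P(M_m>A)>A^{-p}$. Otherwise, for $\alpha<p'<p$, we would have $\psi(p')^m=EM_m^{p'}\le p/(p-p')$ for all $m$, although $\psi(p')>1$. Choose a compact subset $S$ of $\{M_m>A\}\subset R^m$ whose Gaussian measure exceeds $A^{-p}$.

If $|D|<\Lambda\varepsilon$, first take a large step. The last term of (7) dominates, and $\Lambda\varepsilon\le|D'|=\tilde O(\varepsilon)$.

If $\Lambda\varepsilon\le|D|\le1/\Lambda$, take a block of $m$ regular steps whose vector of $\zeta$'s lies in $S$. This has conditional probability at least $A^{-p}$. Within the block, (7) gives

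$$D'=(1-8\eta\zeta^2+o(1))D+O(\varepsilon).$$

Since $\Lambda\to\infty$ and $\min_SM_m>A$, the block multiplies $|D|$ by at least $A$. Hence at most $1+\log_A(1/\varepsilon)$ blocks bring $|D|$ above $1/\Lambda$. Together they have probability at least $A^{-p}\varepsilon^p$.

Once $|D|>1/\Lambda$, the path of part (a) has probability $r^{-o(1)}$. □

From now on we also require $\beta\le1/(8p_0)$. The next lemma shows that escape leads to divergence. Its first part uses neither Assumption A nor Assumption B.

**Lemma 6.** *(a) Let $0<b\le\min\{1/4,\sqrt{\eta/32}\}$. Suppose that $-c_k\ge8/b$ and $-c_kq_k\ge b^{-5}$. With conditional probability at least $1-K\sqrt b$, we have $c_{k+j}\le2^jc_k$ for all $j\ge0$.*

*(b) Suppose that $c_k\le-1-2\varepsilon$ and $q_*/4\le q_k\le2$. With conditional probability $1-o(1)$, $T\le k+L^3$ and $\|w(j)\|\to\infty$ as $j\to\infty$.*

**Proof.** (a) By Lemma 2(c) and (6), the inequalities $\zeta^2\ge b$, $1+\chi\ge b$ and $q'\ge bq$ all hold except with probability $K\sqrt b$. Put $m=-c$. When they hold, (4) gives

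$$m'\ge t\big[(1-\varepsilon)bm^2-1-\varepsilon m\big]\ge tbm^2/4\ge\eta b^2qm^2 .$$

Thus $m'\ge2m$ and $m'q'\ge\eta b^3(mq)^2\ge(b/2)^{-5}$. The hypotheses now hold at time $k+1$ with $b/2$ in place of $b$. Iterate, and sum the failure probabilities.

(b) Let $d=c+1\le-2\varepsilon$. Then $1+(1-\varepsilon)c\le(\frac12-\varepsilon)d$ and $1-c=2+|d|$. On a regular step, $c^2|\chi|=o(1)(2+|d|)|d|$, and the last term of (4) is non-positive. Hence $d'\le(1+t/2)d$.

By Lemma 2(b) and the law of large numbers, with probability $1-o(1)$ the system reaches $-c>L^6$ within $L^2$ steps, with $q\ge q_*/5$. Apply (a) with $b=1/L$, and recall that $\|w\|^2=2-\varepsilon c$. □

## 4. Convergence analysis

It remains to control $q_k$ and the direction of $u_k$ up to the escape time. Put

$$z_k=v_1^Tu_k,\qquad \rho_k=q_k/z_k^2\ge1,\qquad \ell_k=u_k^TC^2u_k/q_k .$$

Expanding in the eigenvectors of $C$ shows that

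$$1/\rho\le\ell\le1-\delta(1-1/\rho).\tag{9}$$

Let $H=\lceil r^\alpha\rceil$. W.h.p. all steps up to time $H$ are regular. Let $\vartheta$ be the first $k$ at which one of the following conditions fails:

$$-1-2\varepsilon<c_k\le L^3,\qquad q_k\le2,\qquad \rho_k\le r^{1/2-3\delta/4},\qquad k<H .$$

**Lemma 7.** *W.h.p. the following hold for all $j\le l\le\vartheta$. The sums run over $j\le k<l$, and $\Delta=\omega(1+\mu(l-j))$.*

$$\ln(q_l/q_j)=2\mu\sum(c_k\ell_k-q_k)+O(\Delta),\tag{10}$$

$$\ln(\rho_l/\rho_j)=-2\mu\sum c_k(1-\ell_k)+O(\Delta),\tag{11}$$

$$\ln(\ell_l/\ell_j)\ge-2\mu\sum|D_k|-O(\Delta),\tag{12}$$

$$\mu\sum(Y_k^2-q_k)=O(\Delta).\tag{13}$$

**Lemma 8.** *W.h.p. $k_0<\vartheta$, $k_0\le L^3\sqrt r$, and $q_k\le r^{-\delta/2}$ for $k\le k_0$. Moreover $q_{k_0}\ge1/(2L\sqrt r)$ and $\rho_{k_0}\le2L^3r_2$.*

These two lemmas are proven in the Appendix.

**Lemma 9.** *Let $k_2=\lceil r^{(1+\beta)/2}\rceil$. W.h.p. the following hold.*

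*(a) $\vartheta=\min\{\tau,H\}$ and $\tau>\sqrt r$. If $\tau\le H$, then $q_\tau\ge q_*/4$.*

*(b) $q_k\le1+O(\omega^{1/4})$ for $k\le\vartheta$, and $|q_k-1|+|\rho_k-1|=O(\omega^{1/4})$ for $k_2\le k\le\vartheta$.*

**Proof.** *Step 1: two events of high probability.* Let $k_1$ be the first time with $q\ge q_*$. Lemma 4 with $\bar q=q_*$, $p=2$ and $N=k_2$ shows that w.h.p.

$$\tau_1>\min\{k_1,k_2\}.\tag{14}$$

Call $k<\vartheta$ *bad* if $|D_k|>\omega$ and $q_k\ge q_*/4$. By Lemma 5(a), a bad time is followed by escape within $L^3$ steps with conditional probability at least $r^{-1/7}$. Select bad times successively, each being the first one more than $L^3$ steps after the previous one. If there are more than $r^{1/4}$ bad times, then the first $\lfloor r^{1/4}/(2L^3)\rfloor$ selected times all fail to produce an escape. The probability of this tends to zero. So w.h.p. there are at most $r^{1/4}$ bad times.

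The rest of the proof is deterministic, on these events and those of Lemmas 7 and 8.

*Step 2: replacing the gain by one.* Let $\vartheta'$ be the smaller of $\vartheta$ and the first $k\ge k_0$ with $|D_k|>\omega$ and $q_k<q_*/4$. In Steps 2–4, all indices lie in $[k_0,\vartheta']$. There,

$$\mu\sum_{j\le k<l}|D_k|\le\omega\mu(l-j)+\mu r^{1/4}L^3\le\Delta .$$

Hence (10) and (11) hold with $c_k$ replaced by 1, and the right side of (12) is $-O(\Delta)$. Note also that $\Delta=o(1)$ when $l\le k_2$.

*Step 3: convergence of $\rho$ and $q$.* Apply Lemma 3 to $\ln\rho$ with $A=\omega^{1/4}$, $a=O(\omega)$ and $b=\delta\mu\omega^{1/4}/2$, using (9) and (11). Since $bk_2$ is of order $r^{\beta/4}$, we obtain

$$\rho_k\le4L^3r_2\ \text{ for all }k,\qquad \ln\rho_k\le2\omega^{1/4}\ \text{ for }k\ge k_2/2 .$$

Since $\ell\le1$, the same lemma applied to $\ln q$ gives $q_k\le1+O(\omega^{1/4})$.

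If $q<r^{-1/2}$, then $\ell\ge1/\rho>q$. So Lemma 3 for $-\ln q$, with $A=L/2$, $a=o(1)$ and $b=0$, gives $q_k\ge1/r$ for $k\le k_2$.

For $k\ge k_2/2$, the inequality $-\ln q>4\omega^{1/4}$ implies $\ell-q\ge\omega^{1/4}$. One more application of Lemma 3, started at $\lceil k_2/2\rceil$, gives $q_k\ge1-O(\omega^{1/4})$ for $k\ge k_2$.

*Step 4: $q$ does not fall back.* Suppose that $k_1\le\min\{k_2,\vartheta'\}$. Let $j$ be the last time before $k_1$ with $q_j\le q_*/2$. By (10), some $k\in[j,k_1)$ has $\ell_k>q_k\ge0.4q_*$. By (12), $\ell\ge q_*/3$ from then until $k_2$. Apply Lemma 3 to $-\ln q$ from time $k_1$, with $A=-\ln(q_*/3)$, $a=o(1)$ and $b=0$. Together with Step 3, this shows that in all cases

$$q_k\ge q_*/4\qquad\text{for }\min\{k_1,k_2\}\le k\le\vartheta'.\tag{15}$$

*Step 5: conclusion.* If $\vartheta'<\vartheta$, then $\vartheta'\ge\tau_1$ and $q_{\vartheta'}<q_*/4$, contrary to (14) and (15). So $\vartheta'=\vartheta$, and (b) follows.

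By Step 3 and Lemma 2(b), the upper bounds on $c$, $q$ and $\rho$ still hold at time $\vartheta$. Therefore $\vartheta=\min\{\tau,H\}$. Since $\tau\ge\tau_1$, (14) and (15) give the bound on $q_\tau$.

Finally, if $\tau\le\sqrt r$, then (14) forces $k_1<\tau$. But (10) then gives $q_{k_1}\le Kq_{k_0}=o(1)$, a contradiction. □

**Theorem 1.** *Under Assumptions A and B, for every fixed $\eta\sigma>0$,*

$$\frac{\ln T}{\ln r}\to\frac\alpha2\quad\text{in probability},$$

*and w.h.p. $\|w(k)\|\to\infty$ as $k\to\infty$.*

**Proof.** We begin with the lower bound. If $\alpha=1$, it is contained in Lemma 9(a). Let $\alpha>1$ and $1\le p<\alpha$. By continuity, the hypothesis of Lemma 4 holds for some $\bar q>1$. Lemmas 4 and 9(b) give

$$P(\tau_1\le N)\le KNr^{-p/2+p\beta}+o(1)\qquad(N<H).$$

Given $\theta>0$, take $p$ close to $\alpha$ and $\beta$ small. Then w.h.p.

$$T\ge\tau\ge\tau_1>r^{\alpha/2-\theta}.\tag{16}$$

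For the upper bound, take $p>\alpha$ with $p/2+\beta<\alpha$. By Lemma 9, w.h.p. the hypotheses of Lemma 5(b) hold at each time $k_2+i\lceil L^3\rceil$ that precedes $\min\{\tau,H\}$. Each such time gives a conditional probability at least $r^{-p/2-o(1)}$ of escape by the next one. Hence w.h.p.

$$\tau\le k_2+r^{p/2+\beta}<H .$$

By Lemma 9, Lemma 6(b) applies at time $\tau$. So w.h.p. $T\le\tau+L^3$ and $\|w(k)\|\to\infty$. Since $p-\alpha$ and $\beta$ can be arbitrarily small, the theorem follows. □

The next theorem describes the weights between the initial transient and divergence. The last quantity in it is the squared correlation between the output of the neuron and the first principal component of a new input.

**Theorem 2.** *Under Assumptions A and B, let $\alpha>1$ and fix $\theta>0$. W.h.p., uniformly for $r^{1/2+\theta}\le k\le r^{\alpha/2-\theta}$,*

$$2-\|w(k)\|^2=\frac{2+o(1)}{\sqrt{\eta\operatorname{tr}C}},\qquad \frac{(v_1^Tw(k))^2}{\|w(k)\|^2}=\frac{1+o(1)}{\sqrt{\eta\operatorname{tr}C}},\qquad \frac{\sigma(v_1^Tw(k))^2}{w^T(k)Cw(k)}=1-o(1).$$

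**Proof.** Choose $\beta<\theta$ so small that (16) holds. In the stated range, $c_k$, $q_k$ and $\rho_k$ are all $1+o(1)$, by (16) and Lemmas 8 and 9. The three quantities equal $\varepsilon c_k$, $\varepsilon q_k/(\rho_k\|w(k)\|^2)$ and $1/\rho_k$. □

So the output is asymptotically correct up to scale, although each single weight vector is almost orthogonal to $v_1$. The eigenvector appears after averaging, provided that the algorithm lives long enough.

**Theorem 3.** *Suppose that Assumptions A and B hold.*

*(a) Let $\eta\sigma<1/12$, and fix $0<\theta<\alpha/2-1$. Let $\varphi_N$ be the angle between $N^{-1}\sum_{k<N}w(k)$ and the line spanned by $v_1$. There is $\nu>0$ such that, for every deterministic $N$ with $r\le N\le r^{\alpha/2-\theta}$, w.h.p. $T>N$, and*

$$\tan\varphi_N=(1+o_P(1))\sqrt{r/N}+O_P(r^{-\nu}).$$

*(b) Let $\eta\sigma>1/12$. Then the projection of $v_1$ onto the span of $w(0),\ldots,w(T)$ tends to zero in probability.*

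**Proof.** (a) Choose $\beta$ so that (16) holds. Put $\nu=\beta/10$ and $\gamma=r^{-\nu}$. Let $a_k$ and $x_k^\perp$ be the projections of $u_k$ and $x(k)$ onto $v_1^\perp$, and let $\xi_k=v_1^Tx(k)$.

By (16) and Lemma 9, w.h.p. for $k_2\le k\le N$,

$$|D_k|,\quad|q_k-1|,\quad|z_k-s|,\quad a_k^TCa_k\ \le\ \gamma^2,\qquad \|a_k\|^2\le3/\varepsilon,\tag{17}$$

where $s$ is the sign of $z_{k_2}$. The sign does not change, because a regular step moves $z$ by $\tilde O(\varepsilon)$. In the moment estimates below, the sums are stopped when (17) first fails. W.h.p. this does not alter them.

The terms with $k<k_2$ contribute at most $k_2\sqrt{3/\varepsilon}=O(\gamma N)$ to $\|\sum_{k<N}u_k\|$. Let the remaining sums run over $k_2\le k<N$. Then $|\sum z_k|=(1+o(1))N$. Summing the projection of (3) gives

$$\sum a_k=s\sum\xi_kx_k^\perp+\sum(c_kY_k-s\xi_k)x_k^\perp+\sum(q_k-Y_k^2)a_k+\sum(1-q_k)a_k-\frac{a_N-a_{k_2}}{\mu}.\tag{18}$$

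The variables $\xi_k$ are independent of the vectors $x_k^\perp$. So the squared norm of the first sum is distributed as $\|x_0^\perp\|^2$ times an independent chi-square variable with $N-k_2$ degrees of freedom. It equals $(1+o_P(1))Nr$. It remains to show that every other term of (18) has norm $O_P(\gamma N)$.

In the second sum, each summand has conditional mean $c_kCa_k$, of norm at most $2\gamma$. The factor $c_kY_k-s\xi_k$ is conditionally Gaussian with variance $O(\gamma^2)$, so the summand has conditional second moment $O(\gamma^2r)$. The sum is therefore $O_P(\gamma N+\gamma\sqrt{Nr})=O_P(\gamma N)$.

The third sum is a martingale of size $O_P(\sqrt{N/\varepsilon})$. The last term is $O(r^{3/4})$. Both are $O_P(\gamma N)$.

For the fourth sum, put $\Pi_{k,l}=\prod_{k\le j<l}(1-\mu Y_j^2)$. By (13) and regularity, $0\le\Pi_{k,l}\le2\mathrm e^{-\mu(l-k)/2}$. By (3),

$$a_l=\Pi_{k,l}\,a_k+\mu\sum_{k\le j<l}\Pi_{j+1,l}\,c_jY_jx_j^\perp .$$

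For $j\ge k$, the vector $a_k$ is independent of $x(j)$. By (17) and a union bound, w.h.p. $|a_k^Tx_j^\perp|\le L\gamma$ for all $k_2\le k\le j\le N$. Hence

$$|a_k^Ta_l|\le(6/\varepsilon)\,\mathrm e^{-\mu|l-k|/2}+O(L^2\gamma).$$

Since $1/(\varepsilon\mu)=O(r)$, the sum of these numbers over all $k$ and $l$ is $O(Nr+N^2)=O(N^2)$. The fourth sum in (18) thus has norm $O(\gamma^2N)$. This proves (a).

(b) By (2) and Theorem 1, there is a deterministic $m=o(r)$ such that w.h.p. $T<m$. By (1), the weights up to time $T$ then lie in the column space of the $n\times m$ matrix $X=[x(-1),\ldots,x(m-2)]$.

For each unit vector $b\in R^m$, we have $Xb\sim N(0,C)$. Inequality (19) in the Appendix gives $\big|\|Xb\|^2-r\big|\le r/4$, except with probability $2\mathrm e^{-r/100}$. A union bound over a $1/4$-net of the sphere with at most $9^m$ points yields $\|X^TX-rI\|\le r/2$ w.h.p. On this event,

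$$\sup_{b\ne0}\frac{(v_1^TXb)^2}{\|Xb\|^2}\le\frac{2\|X^Tv_1\|^2}{r}=O_P(m/r).\qquad\square$$

For $r=o(N)$, the top eigenvector of the sample covariance matrix has mean squared angular error asymptotic to $N^{-1}\sum_{i\ge2}\sigma\lambda_i/(\sigma-\lambda_i)^2$ [9]. Under Assumption A this is $(1+o(1))r/N$. Theorem 3(a) gives the same error in probability, including the constant, for $r\ll N\le r^{1+\nu}$ when $\nu$ is small enough. The algorithm stores only the weight and its running sum.

## 5. Discussions

### 5.1. The exponent and the assumptions

By Theorem 1, the lifetime is $r^{2+o(1)}$ at the root $\eta\sigma\approx0.048$ of $\psi(4)=1$, and $r^{1+o(1)}$ at $\eta\sigma=1/12$. It is $r^{1/2+o(1)}$ once $\psi(1)\ge1$, which happens from $\eta\sigma\approx0.13$ onward and so includes the value $1/4$. The exponent tends to infinity as $\eta\sigma\to0$.

The next theorem shows that the exponent $1/2$ in Assumption A cannot be increased, and that the length $\sqrt2$ in Assumption B cannot in general be changed.

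**Theorem 4.** *Let $\eta\sigma>0$ and $s>0$ be fixed, let $r\to\infty$, and let $w(0)=\sqrt s\,x(-1)/\|x(-1)\|$. Suppose that either*

*(a) $s=2$ and $r_2/\sqrt r\to\infty$, or*

*(b) $s\ne2$ and $r_2\to\infty$.*

*Then w.h.p. $T=O(\ln r)$ and $\|w(k)\|\to\infty$.*

**Proof.** Write $U\asymp V$ if $U/V$ and $V/U$ are both bounded in probability. Lemma 1, Lemma 2(c) and (6) do not use Assumptions A and B. Since $r_2\le r$, we have $\chi_k\to0$ in probability for each $k$. By Markov's inequality and Lemma 2(c), $x^T(-1)Cx(-1)\asymp r_2$. Hence $t_0\asymp q_0\asymp\varepsilon r_2$. Also $\varepsilon q_0\le s$.

(a) Here $q_0\to\infty$ in probability and $c_0=0$. So $c_1=t_0(1-\varepsilon t_0/8)$ and $q_1=(1-\mu Y_0^2)^2q_0$. By Lemma 2(c), $|c_1|\asymp q_1\asymp t_1\asymp q_0$. Now (4) gives

$$c_2=-(1+o_P(1))\,t_1c_1^2+O_P(q_0).$$

Thus $-c_2\to\infty$ in probability, and by (6) so does $-c_2q_2$.

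(b) Here $c_0=(2-s)/\varepsilon$, and (4) gives

$$c_1=-(1+o_P(1))\,t_0c_0^2+O_P(1/\varepsilon+\varepsilon r_2).$$

The first term has order $r_2/\varepsilon$ and dominates. By (6), both $-c_1$ and $-c_1q_1$ tend to infinity in probability.

In either case, apply Lemma 6(a) with $b$ tending to zero slowly. □

### 5.2. Comparison with Oja's algorithm

The stochastic form of the rule with which [11] compares Xu's algorithm is

$$w(k+1)=w(k)+\eta\,y(k)\,[x(k)-y(k)w(k)].$$

**Theorem 5.** *Let the inputs be independent $N(0,C)$ vectors, and suppose that $\eta^2\sum_{i\ge2}\lambda_i^2\ge36^2$. Run Oja's rule from any fixed initial vector, and put $h_k=w^T(k)Cw(k)$. If $h_0>0$, then*

$$P(h_k\le1.2^k\,h_0)\le0.95^k\qquad(k\ge0),$$

*and $\|w(k)\|\to\infty$ almost surely.*

**Proof.** Let $F=\sum_{i\ge2}\lambda_i^2$ and $f=C^{1/2}w/\sqrt h$. Write $x=C^{1/2}\xi$ with $\xi$ standard normal, so that $y=\sqrt h\,\zeta$ with $\zeta=f^T\xi$.

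Given $w$ and $\zeta$, the vector $C^{1/2}w'/(\eta y)$ is Gaussian with covariance $C(I-ff^T)C$, whose trace is at least $F$. Therefore $h'/h=\eta^2F\zeta^2U$, where $P(U\le b\mid w,\zeta)\le\sqrt{\mathrm eb}$ by Lemma 2(c).

Integrating this tail bound gives $E[U^{-1/4}\mid w,\zeta]\le2\mathrm e^{1/4}$. Similarly $E|\zeta|^{-1/2}\le2$. So

$$E\big[(h'/h)^{-1/4}\mid w\big]\le4\mathrm e^{1/4}/6<0.9 .$$

Markov's inequality gives the stated bound, because $0.9\cdot1.2^{1/4}<0.95$. The Borel–Cantelli lemma and $\|w\|^2\ge h/\sigma$ give the last claim. □

Consider $C=\operatorname{diag}(n^a,1,\ldots,1)$ with $1/3<a<1/2$. Oja's rule diverges exponentially once $\eta\ge36/\sqrt{n-1}$. Xu's rule, started as in Assumption B, recovers $v_1$ by averaging at $\eta=n^{-a}/13$, a rate larger by a power of $n$. The DDT conditions allow the larger rate to Oja's rule, so on these inputs they rank the two algorithms in the wrong order.

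The advantage of Xu's rule here is tolerance of a large learning rate, rather than speed. By (3), it achieves this by imitating Oja's rule at the rate $\mu\sim2\sqrt{\eta/\operatorname{tr}C}$, without being given $\operatorname{tr}C$.

## 6. Conclusions

Under Assumptions A and B, Xu's stochastic one unit algorithm has lifetime $r^{\alpha/2+o(1)}$ at every fixed value of $\eta\sigma$. Its averaged weight recovers the principal eigenvector if $\eta\sigma<1/12$. If $\eta\sigma>1/12$, no linear combination of its weights before divergence does so. The threshold is the mean square stability limit of the gain $2-\|w\|^2$ about a level that is set by the sampling noise, and this level does not exist in the DDT system.

The results on Xu's algorithm are asymptotic in the effective rank and are proven only for independent Gaussian inputs. Recovery at exactly $\eta\sigma=1/12$, other input distributions and networks with several units are not covered.

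## Appendix

**Proof of Lemma 1.** Put $g=2-\|w\|^2$. Then (1) is $w'=(1-\eta y^2)w+\eta gyx$, which gives (3). Taking squared norms,

$$g'=g+4\eta y^2(1-g)-\eta^2g^2y^2\|x\|^2-\eta^2y^4(2-3g).$$

Substitute $g=\varepsilon c$, $y^2=\varepsilon Y^2$ and $\eta r\varepsilon^2=4(1-\varepsilon)$. The identity

$$1-\varepsilon c-(1-\varepsilon)c^2=(1-c)\big(1+(1-\varepsilon)c\big)$$

then gives (4).

For (5), write $x=(u^TBx/u^TBu)\,u+x^\circ$, so that $u^TBx^\circ=0$. Then $u'=(1+X^B)u+\mu cYx^\circ$. Finally, $x^{\circ T}Bx^\circ$ lies between 0 and $x^TBx$, and it vanishes if $B$ has rank one. □

**Proof of Lemma 2.** (a) We use the inequality of Laurent and Massart [10, Lemma 1]. For independent standard normal $\xi_i$, numbers $a_i\ge0$ and $s>0$,

$$P\Big(\Big|\sum a_i(\xi_i^2-1)\Big|>2\sqrt{s\textstyle\sum a_i^2}+2s\max a_i\Big)\le2\mathrm e^{-s}.\tag{19}$$

Take $s=L^2/8$, with $a_i=\lambda_i$ for $\chi$ and $a_i=\lambda_i^2$ for $x^TCx$. The other conditions are Gaussian tail bounds, since $u^TBx$ has variance $u^TBCBu\le u^TBu$. Integrating (19) gives $(E|\chi|^p)^{1/p}=O(\sqrt{r_2}/r)=O(\varepsilon)$.

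(b) In (5), $X^C=\tilde O(\mu)$ and $R^C=\tilde O(\mu^2r_2)$. This gives the estimate for $q$. The estimate for $c$ follows from (4). If $|c|\le2$, it yields $c'=O(L^2)$. If $2\le c\le L^3$, the increment in (4) is non-positive.

(c) Express the two variables through a standard Gaussian vector in the plane. Then $Q=\varrho\Theta$, where the squared radius $\varrho$ is exponential and $\Theta$ depends only on the independent angle. Given $\Theta$, the event $|1+Q|\le\sqrt b$ confines $\ln\varrho$ to an interval of length at most

$$\ln\frac{1+\sqrt b}{1-\sqrt b}\le2.2\sqrt b .$$

The density of $\ln\varrho$ is at most $1/\mathrm e$, which proves the first bound.

If $G$ has covariance $\Sigma$, then

$$E\mathrm e^{-s\|G\|^2}\le\det(I+2s\Sigma)^{-1/2}\le(1+2sF)^{-1/2}.$$

Markov's inequality with $s=1/(2bF)$ proves the second bound. □

**Proof of Lemma 3.** If $Z_i,\ldots,Z_{l-1}$ all exceed $A$, use the hypothesis with $j=i$. Otherwise let $j-1$ be the last index before $l$ with $Z_{j-1}\le A$. Then $Z_l\le Z_j+a\le A+2a$. □

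**Proof of Lemma 7.** Let $k<\vartheta$, and let $B$ be $C$, $C^2$ or $v_1v_1^T$. Then $u^TBu\ge z^2=q/\rho$. The conditional mean of $X^B$ is

$$\mu\Big(c\,\frac{u^TBCu}{u^TBu}-q\Big),$$

and its conditional $p$th moment norm is at most $K_p\,\mu L^3\sqrt\rho$. Also $\mu\rho=O(r^{-3\delta/4})$.

By Burkholder's inequality, for $p\ge2$ the sum of the centered variables $X_k^B\mathbf 1_{\{k<\vartheta\}}$ over $j\le k<l$ has $p$th moment norm at most

$$K_pL^3r^{-3\delta/8}\sqrt{\mu(l-j)} .$$

Recall that $\beta\le\delta/8$. Markov's inequality with a large fixed $p$, and a union bound over $j\le l\le H$, show that w.h.p. all these sums are at most $\Delta$ in absolute value. The same argument proves (13).

On a regular step, $X^B=\tilde O(\mu\sqrt\rho)$. Hence

$$\ln(1+X^B)^2=2X^B+\tilde O(\mu^2\rho)=2X^B+O(\mu\omega).$$

The remainder $R^B$ vanishes for $B=v_1v_1^T$, is $\tilde O(\mu^2r_2)=O(\mu\omega)$ for $B=C$, and is non-negative for $B=C^2$.

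Now sum the logarithms of (5). The case $B=C$ gives (10), and subtracting the case $B=v_1v_1^T$ gives (11). Subtracting (10) from the case $B=C^2$ gives

$$\ln(\ell_l/\ell_j)\ge2\mu\sum c_k(\hat\ell_k-\ell_k)-O(\Delta),\qquad \hat\ell=\frac{u^TC^3u}{u^TC^2u}.$$

By the Cauchy–Schwarz inequality, $\ell\le\hat\ell\le1$. So $c(\hat\ell-\ell)\ge-|D|$, and (12) follows. □

**Proof of Lemma 8.** W.h.p. the vector $x=x(-1)$ satisfies $\|x\|^2\sim r$, $x^TCx\le L^2r_2$ and $(v_1^Tx)^2\ge L^{-1/2}$. Then

$$c_0=0,\qquad \frac1{L\sqrt r}\le q_0=\tilde O(r^{-\delta}),\qquad \rho_0\le L^3r_2 .$$

For $q\le2$ we have $E\mathrm e^{-q\zeta^2}=(1+2q)^{-1/2}\le\mathrm e^{-q/3}$. So $\exp\sum_{j<k}(q_j/3-Y_j^2)$, stopped at $\vartheta$, is a supermartingale. By the maximal inequality, w.h.p.

$$\sum_{j<k}q_j\le3\sum_{j<k}Y_j^2+3L\qquad\text{for all }k\le\vartheta.\tag{20}$$

Let $k'=\min\{k_0,\vartheta\}$. We show by induction that for $k\le k'$,

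$$0\le c_k\le1,\qquad q_k\le r^{-\delta/2},\qquad k\le L^3\sqrt r.\tag{21}$$

Suppose that (21) holds up to some $k<k'$. For $j\le k$ we have $t_j=o(1)$, $\chi_j=o(\varepsilon)$ and $|D_j|>\varepsilon$. So (4) gives $D_{j+1}=(1-b_jt_j)D_j$ with $1/2\le b_j\le3$. Thus $0\le c_{k+1}\le1$, and

$$\varepsilon<|D_k|\le\exp\Big(-\frac12\sum_{j<k}t_j\Big).$$

With (20), this yields $\sum_{j\le k}q_j=O(L)$.

By Lemma 2(b), $q$ changes by at most a factor 2 in $m=\lfloor r^{1/2-\delta/4}\rfloor$ steps. If $k+1\le m$, then $q_{k+1}\le2q_0$. Otherwise $mq_{k+1}/2\le\sum_{j\le k}q_j=O(L)$. In both cases $q_{k+1}\le r^{-\delta/2}$.

Since the gains are non-negative, (10) gives $q_j\ge q_0/2$ for $j\le k+1$. Hence $k+1=O(L/q_0)=O(L^2\sqrt r)$. This completes the induction.

By (11) and (21), $\rho_{k'}\le2\rho_0$. So none of the conditions defining $\vartheta$ fails at time $k'$, and $k'=k_0<\vartheta$. □
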